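# Removing Outlying Eigenvalues from the Linear Rate of the Stochastic Spectral Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yimer, Kumam and Chaipunya gave a linear rate for a stochastic spectral conjugate gradient method with variance reduction. Their theorem needs two hypotheses on the iterates and an inner loop that is long compared with the condition number $\kappa$. We safeguard this method and embed it in a deflation scheme. We then prove a linear rate without those hypotheses, for both the Fletcher–Reeves and the Polak–Ribière parameter and for every minibatch size. The rate is insensitive to outlying curvature. If a sum of $n$ convex functions has condition number $\kappa'$ apart from $j$ unknown flat and $j$ unknown stiff directions, then $(j+1)(n+\sqrt{n\kappa'})$ component evaluations suffice, up to logarithmic factors. The bound is global and dimension-free, holds for non-quadratic functions, and involves $\kappa$ only through its logarithm. It is optimal up to logarithms among methods that stay in the span of the observed gradients.

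*Key words and phrases.* Spectral conjugate gradient, variance reduction, deflation, linear convergence, finite-sum optimization.

## 1. Introduction

We study the finite sum problem

$$\min_{w\in\mathbb R^d}\ \phi(w)=\frac1n\sum_{i=1}^n\phi_i(w),\tag{1.1}$$

where each $\phi_i$ is convex with a $\Gamma$-Lipschitz gradient and $\phi$ is $\gamma$-strongly convex. We put $\kappa=\Gamma/\gamma$. An *evaluation* returns $\phi_i(x)$ and $\nabla\phi_i(x)$ for one index and one point.

The stochastic variance reduced gradient method (SVRG) of Johnson and Zhang [14] reaches relative accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ evaluations. Acceleration lowers this to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$, see Lin *et al.* [17] and Allen-Zhu [1]. By Woodworth and Srebro [24], the term $\sqrt{n\kappa}$ cannot be improved in high dimension if only $\gamma$ and $\Gamma$ are constrained.

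Jin *et al.* [13] combined SVRG with conjugate gradient (CG) directions, and further variants appear in [15, 16]. Yimer, Kumam and Chaipunya [25] added a spectral parameter of the type studied by Zhang *et al.* [26]. Their main result [25, Theorem 4.2] covers the Fletcher–Reeves (FR) parameter but not the Polak–Ribière (PR) one. It states a contraction factor of the form $C/(\gamma m)$, where $m$ is the length of the inner loop. It assumes that every minibatch Hessian lies between $\gamma I$ and $\Gamma I$, that the FR ratio stays below a constant smaller than one, and that the steps stay in a fixed interval.

A single very flat or very stiff direction spoils all of these bounds. Linear CG is different: it tolerates a few outlying eigenvalues (Axelsson and Lindskog [3]), and these can also be removed by deflation (Nicolaides [22]). This property is not known for the nonlinear FR and PR recursions, which in the worst case do no better than steepest descent [6]. Preconditioned variance reduction gives spectrum-dependent rates for ridge regression, or under regularity assumptions on the Hessian [7, 8, 10].

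Two earlier works are closest to ours. Shroff and Keller [23] detect a slow subspace of a nonlinear iteration from its iterates and treat it separately, with a local analysis. Gladin *et al.* [9] combine cutting planes with variance reduction when the problem is smooth and strongly convex outside a *known* small block of variables.

Here the exceptional directions are unknown, and the Hessian may vary arbitrarily between two fixed matrix bounds. The proposed scheme has the following properties.

- It converges linearly for the FR and PR parameters, any minibatch size and any rule for the trial step, with no hypothesis on the iterates.
- With $j$ outliers at each end of the spectrum and remaining condition number $\kappa'$, it needs $\tilde O((j+1)(n+\sqrt{n\kappa'}))$ evaluations. Here $\tilde O$ hides logarithms of $\kappa$, $j$ and $1/\epsilon$.
- For $j=0$ this is the optimal accelerated bound up to logarithms. For fixed $j$ and $\kappa'$, it replaces $\sqrt\kappa$ by a power of $\log\kappa$.
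- It needs neither second derivatives nor strongly convex components.

To our knowledge, no global bound of this kind was known for non-quadratic finite sums with unknown exceptional directions. The main difficulty is that a stiff direction may be caused by a few components that the inner loop never samples. We deal with this by comparing the inner loop with a run on a convex surrogate.

Section 2 recalls the method of [25], and Section 3 describes the new scheme. Section 4 proves the linear rate. Section 5 derives the complexity, a lower bound and examples.

## 2. Stochastic Spectral Conjugate Gradient with Variance Reduction

For a minibatch $Q$, let $\phi_Q$ be the average of the $\phi_i$ over $i\in Q$. An epoch of the method in [25] fixes a snapshot $w$ and uses the estimates

$$g_t=\nabla\phi_{Q}(x_t)-\nabla\phi_{Q}(w)+\nabla\phi(w).$$

It moves by $x_{t+1}=x_t+\alpha_td_t$, where $d_0=-g_0$ and

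$$d_t=-\theta_tg_t+\beta_td_{t-1},\qquad \theta_t=\frac{d_{t-1}^T(g_t-g_{t-1})}{\|g_{t-1}\|^2}.\tag{2.2}$$

The conjugate parameter is one of

$$\beta_t^{PR}=\frac{g_t^T(g_t-g_{t-1})}{\|g_{t-1}\|^2},\qquad\beta_t^{FR}=\frac{\|g_t\|^2}{\|g_{t-1}\|^2}.\tag{2.3}$$

The hypothesis on $\beta_t^{FR}$ in [13, 25] postulates that the gradient estimates decay geometrically. We instead *test* for such decay on exact gradients. A failed test exposes a direction of exceptional curvature, and only a limited number of these can occur.

## 3. Main result

The scheme has parameters $0<\mu\le\lambda\le L$ and a minibatch size $b\ge1$. Curvature below $4\mu$ is treated as flat, and curvature above $L$ as stiff. Put

$$\nu=\lambda+\mu,\qquad\eta=\frac1{54(L+\nu)},\qquad m=\Big\lceil\frac{216(L+\nu)}{\nu}\Big\rceil,\qquad\tau=\frac12\sqrt{\frac\mu\lambda}.\tag{3.4}$$

The directions found so far are the orthonormal columns of a matrix $V$, and $P=I-VV^T$. A set $w+\operatorname{range}P$ is called a *slice*.

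Given a snapshot $w$, an index $i$ is *stiff at* $x$ if $y=\nabla\phi_i(x)-\nabla\phi_i(w)$ satisfies

$$\|Py\|^2>2L\big[\phi_i(w)-\phi_i(x)-\nabla\phi_i(x)^T(w-x)\big].\tag{3.5}$$

The bracket is nonnegative by convexity, so $Py\ne0$. We call $Py/\|Py\|$ a *stiff direction*.

Algorithm 1 is one epoch on a slice. It is applied to $F=\phi+\psi$, where $\psi$ is a known quadratic with Hessian $\nu I$. We write $F_Q=\phi_Q+\psi$.

**Algorithm 1: Spectral CG epoch** (input $P$, $F$, $w$)

1. Set $v=P\nabla F(w)$ and $x_0=z_0=w$.
2. For $t=0,\dots,m-1$:
   - Draw a fresh minibatch $Q_t$ of $b$ independent uniform indices.
   - If some $i\in Q_t$ is stiff at $x_t$, return its stiff direction.
   - Set $g_t=P(\nabla F_{Q_t}(x_t)-\nabla F_{Q_t}(w))+v$.
   - If $t=0$, or $g_{t-1}=0$, or the last step was reset, set $d_t=-g_t$. Otherwise use (2.2) with either option in (2.3).
   - Choose $\alpha_t$, and set $x_{t+1}=x_t+\alpha_td_t$ and $z_{t+1}=z_t-\eta g_t$.
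   - If $\|x_{t+1}-z_{t+1}\|>\eta\|g_t\|$, reset $x_{t+1}=z_{t+1}$.
3. Let $\bar x=\frac1m\sum_{t<m}x_t$. If some $i\in\{1,\dots,n\}$ is stiff at $\bar x$, return its stiff direction.
4. Return $w^+$, the one of $w$ and $\bar x$ with the smaller value of $F$.

The trial step $\alpha_t$ may be any function of the past and of $Q_t$. For instance, it may equal $\eta$, or come from a minibatch line search with a bounded number of trials. An epoch then costs $O(n+mb)$ evaluations.

Algorithm 2 tries to halve the projected gradient. It uses the accelerated inexact proximal point iteration of [17, 19].

**Algorithm 2: Halving test** (input $P$, $u$ with $v=P\nabla\phi(u)\neq0$)

1. Set $H(x)=\phi(x)+\frac\mu2\|x-u\|^2$ and $p=q=u$.
2. While $\|P\nabla H(p)\|>\|v\|/4$:
   - Set $c=(p+\tau q)/(1+\tau)$, $F(x)=H(x)+\frac\lambda2\|x-c\|^2$ and $w=c$.
   - While $\|P\nabla F(w)\|>\lambda\|w-c\|$, run Algorithm 1 and replace $w$ by $w^+$. If Algorithm 1 gives a stiff direction, return that direction.
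   - Set $q\leftarrow(1-\tau)q+\tau w-\frac\tau\mu P\nabla H(w)$ and $p\leftarrow w$.
3. If $\|P\nabla\phi(p)\|\le\|v\|/2$, return the point $p$. Otherwise return the *flat direction* $(p-u)/\|p-u\|$.

The coordinates along $V$ are handled by the center of gravity method [21]. We write $\operatorname{cg}(\mathcal K)$ for the center of gravity of a convex body $\mathcal K$.

**Algorithm 3: Deflated stochastic spectral CG with variance reduction**

*Initialize:* $u_0=w_0$, $V$ empty, $\mathcal K=\mathbb R^0$ and $\varrho=2\|\nabla\phi(w_0)\|/\gamma$.

For $k=0,1,2,\dots$:

1. Compute $v_k=\nabla\phi(u_k)$. Let $w_k$ be a point of smallest gradient norm among $u_0,\dots,u_k$. If $v_k=0$, stop and keep $w_k$ for all later indices.
2. If $\|Pv_k\|\le\|v_k\|/(2\kappa)$, make a **cut**:
$$\mathcal K\leftarrow\{y\in\mathcal K:\ v_k^TV(y-V^Tu_k)\le0\}.$$
3. Otherwise run Algorithm 2 at $u_k$.
   - If it returns a point, take this point as $u_{k+1}$. This is a **halving**.
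   - If it returns a direction $\zeta$, append $\zeta$ to $V$ and set $\mathcal K\leftarrow\mathcal K\times[\zeta^Tw_0-\varrho,\ \zeta^Tw_0+\varrho]$. This is a **deflation**.
4. After a cut or a deflation, set $u_{k+1}=Pw_k+V\operatorname{cg}(\mathcal K)$, using the updated $V$, $P$ and $\mathcal K$.

## 4. Convergence Analysis

Let $w_*$ be the minimizer of $\phi$, and put $\pi_\phi(x)=\phi(x)-\phi(w_*)$. We use one assumption.

**Assumption 1.** Each $\phi_i$ is convex and differentiable. There are symmetric matrices $A$ and $B$ with $0\prec\gamma I\preceq A\preceq B\preceq\Gamma I$ such that

$$\phi(x)-\tfrac12x^TAx\quad\text{and}\quad\tfrac12x^TBx-\phi_i(x),\quad i=1,\dots,n,\quad\text{are convex.}\tag{4.6}$$

For twice differentiable functions, (4.6) means $\nabla^2\phi\succeq A$ and $\nabla^2\phi_i\preceq B$. The curvature assumption of [25] implies it with $A=\gamma I$ and $B=\Gamma I$. The algorithms are not given $A$ or $B$.

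Let $\gamma_1\le\dots\le\gamma_d$ be the eigenvalues of $A$, and let $\Gamma_1\ge\dots\ge\Gamma_d$ be those of $B$. With $\max\emptyset=0$, define

$$r_A=\max\{l:\gamma_1+\dots+\gamma_l<4\mu l\},\qquad r_B=\max\{l:\Gamma_1\cdots\Gamma_l>L^l\},\qquad r=r_A+r_B.\tag{4.7}$$

The following facts are known.

**Lemma 4.1.**

(a) [20, Theorem 2.1.5] *If $f$ is convex with a $1$-Lipschitz gradient, then*
$$\|\nabla f(x)-\nabla f(w)\|^2\le2\big[f(w)-f(x)-\nabla f(x)^T(w-x)\big].$$
*After a linear change of variables, this gives $y^TB^{-1}y\le2[\phi_i(w)-\phi_i(x)-\nabla\phi_i(x)^T(w-x)]$ for $y$ as in (3.5). It also gives $\nabla\phi(x)^T(x-w_*)\ge\|\nabla\phi(x)\|^2/\Gamma$.*

(b) [12, Section 4.3] *If $W$ has $l$ orthonormal columns, then $\operatorname{tr}(W^TAW)\ge\gamma_1+\dots+\gamma_l$ and $\det(W^TB^{-1}W)\ge(\Gamma_1\cdots\Gamma_l)^{-1}$.*

(c) [11] *A half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume.*

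We first analyze one epoch. Translate so that the snapshot is $w=0$, and work in the space $\mathcal R=\operatorname{range}P$. For $x\in\mathcal R$ put

$$D_i(x)=\phi_i(x)-\phi_i(0)-\nabla\phi_i(0)^Tx.$$

Let $D_i^*$ be the convex conjugate of $D_i$ on $\mathcal R$, and define the surrogate

$$\hat D_i(x)=\max_{y\in\mathcal R}\Big\{y^Tx-\max\Big(D_i^*(y),\frac{\|y\|^2}{2L}\Big)\Big\}.\tag{4.8}$$

**Lemma 4.2.** *The function $\hat D_i$ is convex and $0\le\hat D_i(x)\le\min\{D_i(x),\frac L2\|x\|^2\}$. The maximum in (4.8) is attained. Every maximizer $y$ is a subgradient of $\hat D_i$ at $x$ and satisfies*

$$y^Tx-\hat D_i(x)\ge\|y\|^2/(2L).\tag{4.9}$$

*If $i$ is not stiff at $x$, then $\hat D_i(x)=D_i(x)$, and $P(\nabla\phi_i(x)-\nabla\phi_i(0))$ is a maximizer.*

*Proof.* Since $D_i\ge0=D_i(0)$, we have $D_i^*(0)=0$. So the expression in braces vanishes at $y=0$. It is upper semicontinuous and tends to $-\infty$ as $\|y\|\to\infty$. Hence the maximum is attained and is nonnegative.

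Being a maximum of affine functions, $\hat D_i$ is convex, and maximizers are subgradients. Keeping only one term of the inner maximum gives the two upper bounds and (4.9).

Now let $y=P(\nabla\phi_i(x)-\nabla\phi_i(0))$, the gradient of $D_i$ at $x$. Then

$$D_i^*(y)=y^Tx-D_i(x)=\phi_i(0)-\phi_i(x)+\nabla\phi_i(x)^Tx.$$

If $i$ is not stiff at $x$, this is at least $\|y\|^2/(2L)$. The expression in braces then equals $D_i(x)$, which is an upper bound for $\hat D_i(x)$. □

The next lemma says that an epoch either finds a stiff direction or behaves as if all components were $L$-smooth. Its proof uses the perturbed iterate technique of [18].

**Lemma 4.3.** *Let $F_*$ be the minimum of $F$ on the slice through $w$. Let $\mathcal S$ be the event that Algorithm 1 returns a point. Then*

$$\mathbb E\big[(F(w^+)-F_*)\mathbf 1_{\mathcal S}\big]\le\tfrac12\big(F(w)-F_*\big).\tag{4.10}$$

*Proof.* Keep $w=0$, and put $L'=L+\nu$ and $G=F(0)-F_*$. We may assume $G>0$. On $\mathcal R$ we have

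$$F(x)-F(0)=v^Tx+\frac\nu2\|x\|^2+\frac1n\sum_iD_i(x).$$

Define

$$\hat f_t(x)=v^Tx+\frac\nu2\|x\|^2+\frac1b\sum_{i\in Q_t}\hat D_i(x),$$

and let $\hat F$ be its expectation over $Q_t$. Let $\hat x$ minimize $\hat F$, and put $\hat G=-\hat F(\hat x)$. The function $\hat F$ is $\nu$-strongly convex and $\hat F(0)=0$. By Lemma 4.2, it lies below both $F-F(0)$ and $v^Tx+\frac{L'}2\|x\|^2$. Therefore

$$\hat G\ge G,\qquad\|v\|^2\le2L'\hat G,\qquad\|\hat x\|^2\le2\hat G/\nu.\tag{4.11}$$

*An auxiliary run.* Consider a run of all $m$ steps with the same minibatches, in which

$$g_t=v+\nu x_t+\bar y_t,\qquad\bar y_t=\frac1b\sum_{i\in Q_t}y_{i,t}.$$

Here $y_{i,t}$ is a maximizer in (4.8) at $x_t$. When $i$ is not stiff at $x_t$, we take the maximizer named in Lemma 4.2.

Until a stiff index is sampled, this run copies Algorithm 1. From then on it sets $x_{t+1}=z_{t+1}=z_t-\eta g_t$. In both phases $x_t$ is independent of $Q_t$, and $\|x_t-z_t\|\le\eta\|g_{t-1}\|$ for $t\ge1$. Moreover, $g_t$ is a subgradient of $\hat f_t$ at $x_t$.

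Put $S=\sum_{t<m}\|g_t\|^2$. For $a\in\mathcal R$,

$$g_t^T(z_t-a)=\frac{\|z_t-a\|^2-\|z_{t+1}-a\|^2}{2\eta}+\frac\eta2\|g_t\|^2.$$

Also $\sum_tg_t^T(x_t-z_t)\le\eta\sum_{t\ge1}\|g_t\|\|g_{t-1}\|\le\eta S$. Summing gives

$$\sum_{t<m}g_t^T(x_t-a)\le\frac{\|a\|^2}{2\eta}+\frac32\eta S.\tag{4.12}$$

By (4.9), Jensen's inequality and the Cauchy–Schwarz inequality,

$$g_t^Tx_t-\hat f_t(x_t)\ge\frac{\|\bar y_t\|^2}{2L}+\frac{\|\nu x_t\|^2}{2\nu}\ge\frac{\|g_t-v\|^2}{2L'}.$$

With (4.11), this yields $\|g_t\|^2\le4L'\big(\hat G+g_t^Tx_t-\hat f_t(x_t)\big)$. We sum over $t$, apply (4.12) with $a=0$, and use $\mathbb E\hat f_t(x_t)=\mathbb E\hat F(x_t)\ge-\hat G$. The result is

$$\mathbb ES\le8L'm\hat G+6\eta L'\,\mathbb ES.$$

Since $6\eta L'=1/9$, we get $\mathbb ES\le9L'm\hat G$. Now (4.12) with $a=\hat x$, convexity, (4.11) and (3.4) give

$$\mathbb E\big[\hat F(\bar x)+\hat G\big]\le\frac{\hat G}{\eta\nu m}+\frac{27}2\eta L'\hat G\le\frac{\hat G}2.\tag{4.13}$$

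*Return to the actual run.* On $\mathcal S$ the two runs coincide and no index is stiff at $\bar x$. Hence $F(\bar x)-F(0)=\hat F(\bar x)$. Since $G\le\hat G$, on $\mathcal S$ we have

$$F(w^+)-F_*=G+\min\{0,\hat F(\bar x)\}\le\frac G{\hat G}\big(\hat G+\hat F(\bar x)\big).$$

The right side is nonnegative on every outcome of the auxiliary run. So (4.13) implies (4.10). □

**Lemma 4.4.** *Algorithm 2 stops almost surely, and its expected number of epochs is at most*

$$T=\Big\lceil2\sqrt{\lambda/\mu}\,\log(64\lambda/\mu)\Big\rceil\big(3\log_2(3+\Gamma/\lambda)+3\big).\tag{4.14}$$

*Every flat direction $\zeta$ that it returns lies in $\operatorname{range}P$ and satisfies $\zeta^TA\zeta<4\mu$.*

*Proof.* All points stay on the slice through $u$, and all minimizers below are taken on this slice.

*The inner while loop.* Put $\chi=3+\Gamma/\lambda$. Then $F$ is $\lambda$-strongly convex and has a $\lambda(\chi-1)$-Lipschitz gradient. Let $x_F$ be its minimizer, and put $\delta=\|c-x_F\|$.

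Suppose that $F(w)-F_*\le\chi^{-3}(F(c)-F_*)$. Then $\|w-x_F\|\le\delta/\chi$, and so

$$\|P\nabla F(w)\|\le\lambda(\chi-1)\delta/\chi\le\lambda\|w-c\|.$$

Thus the loop ends. By Lemma 4.3 and Markov's inequality, the loop runs more than $s$ epochs with probability at most $\chi^32^{-s}$. Its expected length is therefore at most $3\log_2\chi+3$.

*The outer while loop.* Let $x_H$ minimize $H$, and put

$$\Psi=H(p)-H(x_H)+\frac\mu2\|q-x_H\|^2.$$

Initially $\Psi\le\|v\|^2/\mu$. Consider one completed pass. Let $h=P\nabla H(w)$, and let $q^+$ and $\Psi^+$ be the updated values.

The exit test reads $\|h+\lambda(w-c)\|\le\lambda\|w-c\|$. Equivalently, $h^T(w-c)\le-\|h\|^2/(2\lambda)$. Strong convexity of $H$ gives

$$H(w)-H(x_H)\le(1-\tau)\big(H(p)-H(x_H)\big)+h^T\big(w-(1-\tau)p-\tau x_H\big)-\frac{\tau\mu}2\|w-x_H\|^2.$$

Convexity of the squared norm gives

$$\frac\mu2\|q^+-x_H\|^2\le\frac{(1-\tau)\mu}2\|q-x_H\|^2+\frac{\tau\mu}2\|w-x_H\|^2-\tau h^T\big((1-\tau)q+\tau w-x_H\big)+\frac{\tau^2}{2\mu}\|h\|^2.$$

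We add these, and use $p+\tau q=(1+\tau)c$ and $\tau^2=\mu/(4\lambda)\le1/4$:

$$\Psi^+\le(1-\tau)\Psi+(1-\tau^2)h^T(w-c)+\frac{\|h\|^2}{8\lambda}\le(1-\tau)\Psi-\frac{\|h\|^2}{4\lambda}.$$

After $s$ passes we therefore have $\|h\|^2\le4(\lambda/\mu)(1-\tau)^s\|v\|^2$. This is at most $\|v\|^2/16$ once $s\ge\tau^{-1}\log(64\lambda/\mu)$, which proves (4.14).

*Flat directions.* Suppose that the test in step 3 fails, and put $a=p-u$. Since $P\nabla\phi(p)=P\nabla H(p)-\mu a$, we have $\mu\|a\|>\|v\|/4$. By (4.6),

$$a^TAa\le a^T\big(\nabla\phi(p)-\nabla\phi(u)\big)=a^T\big(P\nabla H(p)-v\big)-\mu\|a\|^2\le\tfrac54\|v\|\|a\|-\mu\|a\|^2<4\mu\|a\|^2.\qquad\square$$

Extracting curvature information from a failed convergence guarantee is an idea used by Carmon *et al.* [5] for negative curvature. In our setting the number of failures is controlled by the spectra of $A$ and $B$.

**Theorem 4.1.** *Under Assumption 1, Algorithm 3 finds at most $r_A$ flat directions and at most $r_B$ stiff directions. In particular, $V$ never has more than $r$ columns.*

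*Proof.* Each new direction is orthogonal to all earlier ones. If $l\ge1$ flat directions have been found, Lemma 4.4 and Lemma 4.1(b) give $\gamma_1+\dots+\gamma_l<4\mu l$. Hence $l\le r_A$.

Suppose that $l\ge1$ stiff directions have been found. Let $y_1,\dots,y_l$ be the corresponding vectors in (3.5), and let $P_1,\dots,P_l$ be the projectors in use at those times. Put $Y=[y_1,\dots,y_l]$. By (3.5) and Lemma 4.1(a),

$$\|P_sy_s\|^2>L\,y_s^TB^{-1}y_s.$$

After its deflation, $y_s$ belongs to the range of $V$. So the distance from $y_s$ to the span of $y_1,\dots,y_{s-1}$ is at least $\|P_sy_s\|$. It follows that $\det(Y^TY)\ge\prod_s\|P_sy_s\|^2>0$.

We apply Lemma 4.1(b) to the orthonormal factor of $Y$, and then Hadamard's inequality:

$$\frac{\det(Y^TY)}{\Gamma_1\cdots\Gamma_l}\le\det(Y^TB^{-1}Y)\le\prod_sy_s^TB^{-1}y_s<\frac{\det(Y^TY)}{L^l}.$$

Hence $l\le r_B$. □

We can now prove the main theorem.

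**Theorem 4.2.** *Let Assumption 1 hold, and let $0<\mu\le\lambda\le L$ and $b\ge1$. For either parameter in (2.3), Algorithm 3 satisfies, almost surely and for all $k\ge0$,*

$$\pi_\phi(w_k)\le64(r+1)\kappa^3\,\xi^k\,\pi_\phi(w_0),\tag{4.15}$$

*where*

$$\xi=\exp\Big(-\frac1{1+3r\log_2(4\kappa)}\Big)<1.\tag{4.16}$$

*Given the past, each iteration takes $O(T(n+mb))$ evaluations in expectation, with $T$ as in (4.14).*

*Proof.* The cost bound follows from Lemma 4.4. Put $\sigma_s=\|\nabla\phi(w_s)\|$, which is nonincreasing in $s$, and set $\sigma_{-1}=\sigma_0$. Fix $k$ with $\sigma_k>0$, and let $\Lambda=\log(\sigma_0/\sigma_k)$. Suppose that iterations $0,\dots,k-1$ contain $l$ deflations and $N$ cuts. By Theorem 4.1, $l\le r$.

If $l=0$, then $P=I$ and every iteration is a halving. In this case $\sigma_k^2\le4^{-k}\sigma_0^2\le\xi^k\sigma_0^2$. Assume now that $l\ge1$. Note that $V^Tu_s=\operatorname{cg}(\mathcal K)$ at the start of every iteration, because halvings stay on their slice.

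*The number of cuts.* Suppose that iteration $s<k$ is a cut. By Lemma 4.1(a) and $\|u_s-w_*\|\le\|v_s\|/\gamma$,

$$v_s^TVV^T(w_*-u_s)=v_s^T(w_*-u_s)-(Pv_s)^T(w_*-u_s)\le-\frac{\|v_s\|^2}\Gamma+\frac{\|v_s\|^2}{2\kappa\gamma}=-\frac{\|v_s\|^2}{2\Gamma}.$$

So the cut keeps every $y$ with $\|y-V^Tw_*\|\le\sigma_k/(2\Gamma)$. This remains true after further coordinates are appended, since the cut does not involve them. The intervals added at deflations also keep these points, because $\|w_0-w_*\|+\sigma_0/(2\Gamma)\le\varrho$.

Hence, at the start of iteration $k$, the set $\mathcal K\subset\mathbb R^l$ contains a cube of side $\sigma_k/(\Gamma\sqrt l)$. Every cut has a nonzero normal $V^Tv_s$ and passes through the center of gravity. Every deflation multiplies the volume by $2\varrho=4\sigma_0/\gamma$. By Lemma 4.1(c),

$$\Big(\frac{\sigma_k}{\Gamma\sqrt l}\Big)^l\le\Big(1-\frac1e\Big)^N\Big(\frac{4\sigma_0}\gamma\Big)^l.$$

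Since $-\log(1-1/e)>1/3$, we obtain

$$N\le3l\big(\log(4\kappa\sqrt l)+\Lambda\big).\tag{4.17}$$

*The number of halvings.* The cuts and deflations divide $u_0,\dots,u_k$ into $N+l+1$ blocks. Within a block $u_s,\dots,u_t$, each point comes from the previous one by a halving. We claim that

$$t-s+1\le2\log_2(4\kappa)+\log_2(\sigma_{s-1}/\sigma_t).\tag{4.18}$$

This is clear if $t=s$. If $t>s$, then iteration $t-1$ is not a cut, and therefore

$$\|v_{t-1}\|<2\kappa\|Pv_{t-1}\|\le2\kappa\,2^{-(t-1-s)}\|v_s\|.$$

For $s\ge1$, step 4 of Algorithm 3 gives

$$u_s-w_*=P(w_{s-1}-w_*)+VV^T(u_{t-1}-w_*).$$

Consequently $\|v_s\|\le\Gamma\|u_s-w_*\|\le\kappa(\sigma_{s-1}+\|v_{t-1}\|)$. The resulting bound on $\|v_s\|$ holds trivially for $s=0$. Both $\|v_{t-1}\|$ and $\sigma_{s-1}$ are at least $\sigma_t$. So

$$2^{t-1-s}\le2\kappa^2\Big(\frac{\sigma_{s-1}}{\|v_{t-1}\|}+1\Big)\le4\kappa^2\,\frac{\sigma_{s-1}}{\sigma_t},$$

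which is (4.18).

*The rate.* When we sum (4.18) over the blocks, the last terms telescope to $\Lambda/\log2\le2\Lambda$. By (4.17) and $l+1\le3l\log2$,

$$k\le2(N+l+1)\log_2(4\kappa)+2\Lambda\le2\big(1+3r\log_2(4\kappa)\big)\big(\log(8\kappa\sqrt r)+\Lambda\big).$$

This rearranges to $\sigma_k^2\le64r\kappa^2\xi^k\sigma_0^2$. In both cases, (4.15) follows from $\pi_\phi(w_k)\le\sigma_k^2/(2\gamma)$ and $\sigma_0^2\le2\Gamma\pi_\phi(w_0)$. □

With $A=\gamma I$, $B=\Gamma I$, $L=\Gamma$ and $\mu=\lambda=\gamma/4$, we have $r=0$ and $m=O(\kappa)$. This gives linear convergence under the curvature assumption of [25] alone. The further gain is that $m$ may be far smaller than $\kappa$, at a price that depends only on $r$ and $\log\kappa$.

## 5. Examples

An iteration of Algorithm 3 contains several epochs, so we compare methods by their total number of evaluations. The examples in this section are analytical.

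### 5.1. Parameter Selection

Let $\gamma\le\gamma'\le\Gamma'\le\Gamma$ and $\kappa'=\Gamma'/\gamma'$. We say that the problem has *$j$ outliers* if $A$ has at most $j$ eigenvalues below $\gamma'$ and $B$ has at most $j$ eigenvalues above $\Gamma'$. We choose

$$\mu=\gamma'/8,\qquad L=3\Gamma',\qquad\lambda=\max\{\mu,L/n\},\qquad b=1.\tag{5.19}$$

This choice does not use $j$.

**Corollary 5.1.** *Suppose that Assumption 1 holds with $j$ outliers, and let $0<\epsilon<1$. With (5.19), Algorithm 3 reaches $\pi_\phi(w_k)\le\epsilon\,\pi_\phi(w_0)$ after an expected number of evaluations of order*

$$(j+1)\big(n+\sqrt{n\kappa'}\big)\,\log^4(2\kappa)\,\log\frac{(j+2)\kappa}\epsilon.\tag{5.20}$$

*Proof.* If $\gamma_1+\dots+\gamma_l<4\mu l$, then $(l-j)\gamma'<l\gamma'/2$. Hence $r_A\le2j$. If $\Gamma_1\cdots\Gamma_l>L^l$, then $3^l<(\Gamma/\Gamma')^j$. Hence $r_B\le j\log\kappa$.

By Theorem 4.2, $O\big((j+1)\log^2(2\kappa)\log((j+2)\kappa/\epsilon)\big)$ iterations suffice. Moreover, $m=O(n)$, $\lambda/\mu=\max\{1,24\kappa'/n\}$ and $\Gamma/\lambda\le8\kappa$. So an iteration takes $O\big((n+\sqrt{n\kappa'})\log^2(2\kappa)\big)$ evaluations in expectation. □

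Since $\gamma$ enters only through a logarithm, strong convexity may fail completely along the flat directions.

**Corollary 5.2.** *Suppose that the hypotheses of Corollary 5.1 hold with $\gamma=0$ and $\gamma'>0$, and that a minimizer lies within distance $R$ of $w_0$. For $0<\varepsilon<\Gamma R^2$, a point $w$ with $\pi_\phi(w)\le\varepsilon$ can be found with an expected number of evaluations of order*

$$(j+1)\big(n+\sqrt{n\kappa'}\big)\log^5\frac{(j+2)\Gamma R^2}\varepsilon.$$

*Proof.* Add $\frac\varepsilon{2R^2}\|x-w_0\|^2$ to every $\phi_i$. All curvature bounds increase by $\varepsilon/R^2$. Hence $\kappa'$ does not increase, and $\kappa=1+\Gamma R^2/\varepsilon$. The minimum value rises by at most $\varepsilon/2$, and the initial gap is at most $\Gamma R^2/2$. Apply Corollary 5.1 with $\epsilon=\varepsilon/(\Gamma R^2)$. □

### 5.2. Results and Discussion

A possibly randomized algorithm is a *span method* if its query points and its output lie in $w_0$ plus the span of the component gradients seen so far. SVRG, its accelerated versions, the method of [25] and Algorithm 3 are span methods. The next result shows that, for such methods, the factor $j$ must multiply both terms in (5.20). Its proof uses the chain of Nesterov [20], with links assigned to random components as in [2].

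**Proposition 5.1.** *Let $n,j\ge1$ and $0<\gamma'\le\Gamma'$, and put $d=\max\{j,\lfloor j\sqrt{\kappa'/(2n)}\rfloor\}$. For every span method there is a problem on $\mathbb R^d$ with $j$ outliers and $\kappa=\max\{\kappa',16nd^2\}$ on which the following holds. Starting from $w_0=0$, the expected number of evaluations needed to reach $\pi_\phi(w)<\pi_\phi(w_0)/(2d)$ is at least*

$$\frac j{12}\big(n+\sqrt{n\kappa'}\big).$$

*Proof.* Put $c=\Gamma'/8$, $\Gamma=\Gamma'$ and $\gamma=\min\{\gamma',c/(2nd^2)\}$. Draw $i_1,\dots,i_d$ independently and uniformly from $\{1,\dots,n\}$. Write $x^{(l)}$ for the coordinates of $x$, with the convention $x^{(0)}=1$. Define

$$\phi_i(x)=\frac\gamma2\|x\|^2+\frac c2\sum_{l:\,i_l=i}\big(x^{(l)}-x^{(l-1)}\big)^2.$$

The component Hessians are at most $(\gamma+4c)I\preceq\Gamma'I$, so we take $B=\Gamma'I$. The matrix $A=\nabla^2\phi$ has eigenvalues

$$\gamma_l=\gamma+\frac{4c}n\sin^2\frac{(2l-1)\pi}{4d+2}\ge\frac{4c}n\Big(\frac{2l-1}{2d+1}\Big)^2.$$

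If $d>j$, then $\gamma_{j+1}\ge\Gamma'j^2/(2nd^2)\ge\gamma'$. So the problem has $j$ outliers, and this is trivially true if $d=j$.

If $x^{(d)}=0$, the Cauchy–Schwarz inequality gives $\phi(x)\ge c/(2nd)$. On the other hand, $\phi(1,\dots,1)\le c/(4nd)$ and $\pi_\phi(0)\le c/(2n)$. Hence $\pi_\phi(x)\ge\pi_\phi(0)/(2d)$ for every such $x$.

Say that level $l$ is reached when some returned gradient has a nonzero entry in a position $\ge l$. Level $0$ is reached at the start. By the previous paragraph, the method must reach level $d$.

Up to and including the evaluation that reaches level $l-1$, the answers do not depend on $i_l$. After that, level $l$ can be reached only by querying component $i_l$. Answers from other components can only exclude their own indices. So level $l$ costs at least $n/2$ further evaluations in expectation.

The expected total is at least $nd/2\ge\frac j{12}(n+\sqrt{n\kappa'})$. Some fixed choice of $i_1,\dots,i_d$ attains this bound. □

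In Proposition 5.1, both $\kappa$ and the inverse accuracy are polynomial in $n$, $j$ and $\kappa'$. The upper and lower bounds therefore differ only by logarithmic factors.

**Example 5.1 (a hidden ill-conditioned block).** Let $\phi_i(x)=f_i(x)+h_i(U^Tx)$, where $U$ is an unknown matrix with $j$ orthonormal columns. Suppose that

$$\gamma'(I-UU^T)\preceq\nabla^2f_i\preceq\Gamma'I,\qquad\gamma I\preceq\nabla^2h_i\preceq(\Gamma-\Gamma')I.$$

This problem has $j$ outliers. For fixed $j$ and $\kappa'\le n$, Corollary 5.1 gives $\tilde O(n)$ evaluations, whereas [1, 17] give $\tilde O(n+\sqrt{n\kappa})$.

A fixed preconditioner cannot remove this ill-conditioning. If the curvature of $\phi$ along one direction varies by a factor $\rho$ between two points, then the condition number is at least $\rho$ after every linear change of variables.

**Example 5.2 (decaying features).** Let $\phi_i(x)=\ell_i(a_i^Tx)+\frac\gamma2\|x\|^2$, where $\ell_i$ is the squared, logistic or squared hinge loss. Suppose that $a_i^TC^{-1}a_i\le1$ for all $i$, where $C\succ0$ is unknown and its $l$-th largest eigenvalue is at most $l^{-p}$.

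Assumption 1 holds with $A=\gamma I$, $B=\gamma I+2C$ and $\Gamma=\gamma+2$. For $\kappa\ge n+1$, take $\gamma'=\gamma$, $\Gamma'=(n+1)\gamma$ and $j=\lceil(\kappa/n)^{1/p}\rceil$. Then $\tilde O((\kappa/n)^{1/p})$ passes over the data suffice. For every $p>2$, this improves the exponent in the accelerated bound $\tilde O((\kappa/n)^{1/2})$.

## 6. Conclusion

With a safeguard and deflation, the stochastic spectral conjugate gradient method converges linearly under a curvature assumption alone. Its complexity is governed by the condition number that remains after outlying directions are discarded. This extends a classical property of linear CG to non-quadratic finite sums, at a cost that is optimal among span methods up to logarithms.

The result has the following limits.

- It concerns the modified scheme. The gain comes from deflation, and the proof permits the conjugate term in (2.2) without drawing a speed-up from it.
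- The scheme stores up to $r$ extra vectors and a polytope of dimension at most $r$.
- We count only evaluations. Centers of gravity need none, but they are expensive to compute exactly for large $r$. Polynomial-time randomized approximations are given in [4].
- We have not optimized the constants or the logarithms, and we report no experiments.
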